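# Overfitting in Synthesis on Finite Sets: How Many Spurious Candidates Are Unavoidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padhi, Millstein, Nori and Sharma measure overfitting in syntax-guided synthesis by the number of spurious candidates that fit a set of examples. They show that a sufficiently expressive grammar forces this number to be positive. We ask how large it must be.

For functions from $n$ inputs to $q$ outputs, let $F(L)$ be the largest number of functions that a grammar can express if each of them has $m$ examples that leave fewer than $L$ spurious candidates. We determine $F(L)$ within a factor $O(\sqrt m)$ for all parameters, and within a factor $O(1/\Delta)$ when $m$ is at relative distance $\Delta$ from an explicit critical value. The implied constants are absolute. For fixed $q$, special values of $L$, and $m$ a constant factor below the critical value, we obtain exact asymptotics. For example, Boolean outputs give $F(2^t)=(1+o(1))\,2^t\binom{n-t}{m}$ when $n-t\to\infty$ and $m\le(\frac12-\varepsilon)(n-t)$. To our knowledge, bounds of this precision were known only for $L=1$. We also show that no fixed enumeration order raises the threshold by more than a factor $O(\sqrt m)$.

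## 1 Introduction

A *syntax-guided synthesis* (SyGuS) problem asks for an expression from a given grammar that meets a given specification. Many solvers work from input-output examples, and they are slowed down by *spurious* candidates, which fit the examples but violate the specification. Padhi et al. [12] call the number of such candidates the *potential for overfitting*, $\Omega$.

Their Theorem 3 concerns functions from $n$ inputs to $q$ outputs. If a grammar expresses more than $\binom nm q^m$ of them, then some satisfiable problem has $\Omega>0$ for every choice of $m$ examples. Their Theorem 5 adds that $\Omega$ cannot decrease when the grammar grows. Neither result says whether an expressive grammar forces a few spurious candidates or exponentially many.

**The Threshold.** Let $F(L)$ be the largest number of functions that a grammar can express while every satisfiable problem over it has $m$ examples with $\Omega<L$. The best possible form of their Theorem 3 is then that expressing more than $F(L)$ functions forces $\Omega\ge L$.

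The case $L=1$ is a known extremal problem under another name. Meshulam [11] proved an upper bound on $F(1)$, and Ellis [6] showed that for $q=2$ it is tight within a factor $\mathrm e$. We treat every $L$ and every $q$.

**Matching Bounds.** We give an explicit integral that approximates $F(L)$, and a family of *staircase* grammars that accounts for the lower bound. As $L$ grows, these grammars pass through $q-1$ phases, each of which uses one output letter fewer to identify the target.

One consequence concerns grammars that express $q^{n-o(n)}$ functions. Suppose $m=\lfloor\alpha n\rfloor$ for a fixed $0<\alpha<1/q$. For almost every target, even the best $m$ examples shrink the candidate set by a factor of at most $q^q/(q-1)^{q-1}+o(1)$ per example, and this constant is optimal. For Boolean outputs, an example is worth at most two bits.

**Contributions.** The paper is organized around the following results.

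- (§2) We show by example that the case $L=1$ does not predict the general answer.
- (§3) We determine $F(L)$ within a constant factor away from a critical value of $m$, and within $O(\sqrt m)$ everywhere. For fixed $q$ and special values of $L$, we determine it asymptotically when $m$ is a constant factor below the critical value.
- (§4) We show that a fixed enumeration order, or a chain of subgrammars, raises the threshold by at most a factor $O(\sqrt m)$.

All results concern finite sets and count candidates. We make no claim about the number of rounds that a particular solver takes.

## 2 Motivation

We write a function as a word of length $n$ over $[q]=\{1,\dots,q\}$. An example reveals one letter. Throughout, $q\ge2$, $1\le m<n$ and $d=n-m$.

### 2.1 Three Grammars with Few Spurious Candidates

The *sphere* consists of the words with exactly $m$ letters larger than $1$. Revealing these letters identifies the word, so $F(1)\ge\binom nm(q-1)^m$. There are two natural ways to enlarge the sphere when $L$ candidates, including the target, may remain.

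- **Ignore inputs.** Use a sphere on the first $n-t$ inputs and allow anything on the others. This gives $L=q^t$ and $L\binom{n-t}m(q-1)^m$ words.
- **Ignore letters.** Take the words with exactly $m$ letters larger than $b$. This gives $L=b^d$ and $L\binom nm(q-b)^m$ words.

The choice matters. Take $q=3$ and $L=2^d$, with $m$ fixed and $n$ large. The first method then gives at most about $(2-2\log_32)^m\approx0.74^m$ times as many words as the second. For $q=2$, on the other hand, ignoring inputs turns out to be asymptotically optimal below the critical value.

### 2.2 Why the Case $L=1$ Is Not Enough

Take a class that attains $F(L)$ and retain each function with probability $1/L$. With probability at least $1/(\mathrm eL)$, a given function is retained and all its spurious candidates are discarded. Hence $F(L)\le\mathrm eL\,F(1)$.

This reduction can lose an exponential factor. For $q=2$, $m=n/10$ and $L=2^{n/2}$, it gives roughly $2^{0.969n}$. Theorem 2 below shows that the true value is roughly $2^{0.861n}$.

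## 3 Unavoidable Overfitting in Theory

We first translate the question into one about sets of words, and then state our bounds. The proofs are in Appendix A.

### 3.1 Preliminaries

We use the definitions of [12], with domain $X=[n]$, range $Y=[q]$ and a background theory that supports equality. A grammar $\mathcal E$ is a set of expressions. It is *$k$-expressive* if they denote exactly $k$ functions $X\to Y$. A problem $\mathsf S$ consists of $\mathcal E$ and a specification. An *IO example* is a pair $\langle x,e(x)\rangle$, where $e$ is an expression of the theory that meets the specification. For a set $Z$ of IO examples, $\Omega(\mathsf S,Z)$ counts the expressions in $\mathcal E$ that agree with $Z$ and do not solve $\mathsf S$.

For a function $g$ expressed by $\mathcal E$, let $\mathsf S_g$ be the problem whose specification requires the output $g(x)$ on every input $x$.

**Definition 1 (Resolvable Class).** A *cube* is a set $Q\subseteq[q]^n$ obtained by fixing the letters on a set $W$ of $m$ inputs, called its *support*. A class $C\subseteq[q]^n$ is *$L$-resolvable* if every $f\in C$ lies in a cube $Q$ with $|C\cap Q|\le L$. We write $F(L)$ for the largest size of an $L$-resolvable class.

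**Proposition 1 ($F$ Is the Threshold).** *Let $L\ge1$ be an integer.*

1. *In any grammar, all but at most $F(L)$ of the expressed functions $g$ satisfy $\Omega(\mathsf S_g,Z)\ge L$ for every set $Z$ of $m$ IO examples.*
2. *Suppose the theory can express every function $X\to Y$, and let $1\le k\le F(L)$. Then there is a $k$-expressive grammar over which every satisfiable problem $\mathsf S$ has a set $Z$ of $m$ IO examples with $\Omega(\mathsf S,Z)<L$.*

A cube has $q^d$ elements, so $F(L)=q^n$ for $L\ge q^d$. From now on $L$ is an integer with $1\le L<q^d$.

### 3.2 The Threshold for Every $L$

Our bound is obtained by writing $L$ approximately as a product of $d$ nearly equal integers.

**Definition 2 (Profile).** Let $L_0$ be the largest number not exceeding $L$ of the form $b^{d-v}(b+1)^v$, with integers $1\le b<q$ and $0\le v<d$. Thus $L_0\le L<2L_0$. The *profile* of $L$ is the sequence $b_1\le\dots\le b_d$ consisting of $d-v$ copies of $b$ and $v$ copies of $b+1$. Put $a_j=q-b_j$ and

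$$
P(y)=\prod_{j=1}^d(1-a_jy),\qquad I(z)=\int_0^z m\,y^{m-1}P(y)\,dy,
$$

$$
K=\frac{L_0}{I(1/q)},\qquad M=\sum_{j=1}^d\frac{a_j}{b_j}.
$$

We call $M$ the *critical value*.

**Theorem 1 (Threshold for $L$ Spurious Candidates).** *Let $\Delta=|m-M|/\max(m,M)$. For all $q\ge2$, $1\le m<n$ and $1\le L<q^{n-m}$,*

$$
\frac K8\;\le\;F(L)\;\le\;\min\Big(\frac{55}{\Delta},\;6\sqrt m\Big)\,K,
$$

*where $55/0=\infty$.*

When $L=b^d$, the integral has a closed form:

$$
K=\frac{\binom nm(q-b)^m\,b^{\,n-m}}{\Pr[\mathrm{Bin}(n,1-b/q)\ge m]}.
$$

In this case $m=M$ exactly when $m/n=1-b/q$. For $b=1$, the expression is Meshulam's bound.

The ratio $F(L)/K$ really is unbounded at the critical value. Take $q=2$, $t=\lfloor\sqrt m\rfloor$, $n=2m+t$ and $L=2^t$. Then $M=m$ and $K=O(2^n/\sqrt m)$. Let $j=\lfloor t/\log_2n\rfloor$, and consider the words in which the letter $2$ occurs between $m$ and $m+j$ times. Revealing $m$ of these occurrences leaves at most $n^j\le L$ words. Each of the $j+1$ layers has $\Theta(2^n/\sqrt m)$ words. So here $F(L)/K$ is at least a constant times $\sqrt m/\log m$.

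### 3.3 Staircase Grammars

The lower bound interpolates between ignoring $b$ letters and ignoring $b+1$ letters. The position of the change depends on the word.

**Definition 3 (Staircase Class).** Extend the profile by $b_j=b_d$ and $a_j=a_d$ for $j>d$. Read a word from left to right. If $j-1$ *blanks* have been read so far, the next letter is a blank if it is at most $b_j$, and a *mark* otherwise. The *staircase class* $C_=$ consists of the words with exactly $m$ marks. We write $C_\ge$ for the set of words with at least $m$ marks.

Revealing the marks of a word in $C_=$ leaves exactly $L_0$ members of $C_=$. If $C_\ge$ contains at least half of all words, then $C_=$ itself proves the lower bound of Theorem 1. Otherwise we combine several translates of it.

### 3.4 Exact Asymptotics

For some values of $L$, the grammars of §2.1 are optimal up to a factor $1+o(1)$. When $q=2$, these values are the powers of two.

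**Theorem 2 (Asymptotically Optimal Grammars).** *Fix $q\ge2$ and $0<\varepsilon<1$. Let $1\le b<q$ and $t\ge0$ be integers, with $t=0$ unless $b=q-1$. Put $N=n-t$ and $L=b^{N-m}q^t$. If $1\le m\le(1-\varepsilon)(1-b/q)N$, then*

$$
F(L)=(1+o(1))\;L\binom Nm(q-b)^m
$$

*as $N\to\infty$, uniformly in $m$, $t$ and $b$.*

**Corollary 1 (The Value of an Example).** *Fix $q\ge2$, $0<\alpha<1/q$ and $\eta>0$. Let $n\to\infty$, $m=\lfloor\alpha n\rfloor$ and $\Gamma=q^q/(q-1)^{q-1}$. In a $k$-expressive grammar with $k=q^{n-o(n)}$, all but $o(k)$ of the expressed functions $g$ satisfy*

$$
\Omega(\mathsf S_g,Z)\ge q^n\,\Gamma^{-m}\,\mathrm e^{-\eta n}
$$

*for every set $Z$ of $m$ IO examples. Conversely, some class of at least $q^n/(n+1)$ functions is $q^n\Gamma^{-m}$-resolvable.*

In the class of all functions, each example divides the number of candidates by $q$. Since $\Gamma<\mathrm eq$, the best design of a grammar with $q^{n-o(n)}$ functions gains less than a further factor $\mathrm e$ per example in this range.

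## 4 Limits of Mitigation

Padhi et al. propose two remedies for overfitting. Hybrid enumeration searches the expressions in a carefully chosen order, and PLearn runs a separate solver on each of several subgrammars. A spurious candidate does no harm to an enumerator if it comes after the target. We therefore also bound the number of targets with few *earlier* spurious candidates.

**Theorem 3 (Enumeration Orders).** *Let $C\subseteq[q]^n$ be linearly ordered, and let $1\le L<q^{n-m}$. Call $g\in C$ easy if some cube through $g$ contains fewer than $L$ members of $C$ that precede $g$. Then the number of easy functions is at most $6\sqrt m\,K$, and hence at most $48\sqrt m\,F(L)$.*

This applies to hybrid enumeration with fixed tie-breaking, where we order the functions by their first enumerated expression.

It also applies to PLearn on a chain $\mathcal E_1\subseteq\dots\subseteq\mathcal E_p$. Order the functions by the first subgrammar that expresses them, breaking ties arbitrarily. If some $\mathcal E_i$ expresses $g$ and has $\Omega<L$ on some $m$ examples of $g$, then $g$ is easy. The resulting bound does not depend on $p$.

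## 5 Related Work

The closest results concern $L=1$. A $1$-resolvable class is a class of teaching dimension at most $m$ [7]. For $q=2$ it is also called a witness code [4]. Its cubes form an irredundant family, meaning that none is covered by the others. Meshulam [11] proved $F(1)\le K$ for all $q$; see [6, Theorem 6]. Ellis [6] derived this bound from Bollobás's set-pair inequality [1] and gave a random construction for $q=2$. Their constants are better than ours at $L=1$, and we claim nothing new for that case. Our use of disjoint events in a random order, and of random translates, follows this line of work.

For $q=2$ and larger $L$, the strongest earlier tool that we know is the decision list compression theorem of Lovett, Wu and Zhang [10]. Applied with error $2^{t-n}$ to the cubes that cover a class, it gives

$$
F(2^t)\le2^t\big(2+(n-t)/m\big)^{O(m)}.
$$

Their proof counts the rules that remain useful after a random restriction, and bounds the probability of usefulness by hypercontractivity. Our proof of Theorem 3 has the same outline. It uses a disjointness argument in the style of Tuza [14] and a sharp survival inequality. The constant-factor and asymptotic bounds need further arguments to control overlaps between cubes.

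With unit weights, our survival inequality (Lemma 2) concerns random projections of a set of words. For sets of size $b^d$, this case also follows from Shearer's lemma [3]. For $q=2$, its exponent already appears in the work of Bollobás and Radcliffe on traces [2]. Theorem 2 needs the weighted form. Sampling a cover so that many points are covered exactly once is a standard device from the unique coverage problem [5].

Samei et al. [13] proved a Sauer-type bound for the recursive teaching dimension, which is sharper than Theorem 3 when $q=2$ and $L=1$. Hanneke et al. [8] recently showed that the words with at most $m$ letters larger than $b$ are extremal for the list version of the Daniely–Shalev-Shwartz dimension. Their hypothesis restricts which patterns a class shatters, whereas ours restricts only the number of remaining candidates.

## 6 Conclusion

The overfitting theorem of [12] can be strengthened from one spurious candidate to any number $L$. Theorem 1 gives the expressiveness required, within a constant factor away from the critical value. Near that value, a gap of up to $O(\sqrt m)$ remains. We also leave open the leading constant for general $L$, and whether the factor $1+o(1)$ in Theorem 2 can be removed for $L>1$.

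## References

1. Bollobás, B.: On generalized graphs. Acta Math. Acad. Sci. Hungar. 16 (1965)
2. Bollobás, B., Radcliffe, A.J.: Defect Sauer results. J. Combin. Theory Ser. A 72 (1995)
3. Chung, F.R.K., Graham, R.L., Frankl, P., Shearer, J.B.: Some intersection theorems for ordered sets and graphs. J. Combin. Theory Ser. A 43 (1986)
4. Cohen, G., Randriam, H., Zémor, G.: Witness sets. arXiv:0902.0583 (2009)
5. Demaine, E.D., Feige, U., Hajiaghayi, M., Salavatipour, M.R.: Combination can be hard: approximability of the unique coverage problem. SIAM J. Comput. 38 (2008)
6. Ellis, D.: Irredundant families of subcubes. arXiv:1003.2960 (2010)
7. Goldman, S.A., Kearns, M.J.: On the complexity of teaching. J. Comput. System Sci. 50 (1995)
8. Hanneke, S., Meng, Q., Moran, S., Shaeiri, A.: An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952 (2026)
9. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007)
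10. Lovett, S., Wu, K., Zhang, J.: Decision list compression by mild random restrictions. arXiv:1909.10658 (2019)
11. Meshulam, R.: On families of faces in discrete cubes. Graphs Combin. 8 (1992)
12. Padhi, S., Millstein, T., Nori, A., Sharma, R.: Overfitting in synthesis: theory and practice. CAV 2019. arXiv:1905.07457
13. Samei, R., Semukhin, P., Yang, B., Zilles, S.: Algebraic methods proving Sauer's bound for teaching complexity. Theoret. Comput. Sci. 558 (2014)
14. Tuza, Z.: Inequalities for two set systems with prescribed intersections. Graphs Combin. 3 (1987)

## A Proofs of Theorems

Apart from elementary inequalities, we use one external result. *Grünbaum's inequality* states that a real random variable with a log-concave density is at most its mean with probability at least $1/\mathrm e$ (see [9, §5]).

### A.1 From Grammars to Classes (§3.1)

*Proof of Proposition 1.* (1) Let $C$ be the class of expressed functions. A set $Z$ of $m$ IO examples for $\mathsf S_g$ defines a cube $Q$ through $g$. Every other member of $C\cap Q$ has a spurious expression, so $\Omega(\mathsf S_g,Z)\ge|C\cap Q|-1$. The functions $g$ that admit $\Omega<L$ therefore form an $L$-resolvable class.

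(2) Subclasses of $L$-resolvable classes are $L$-resolvable. Take one of size $k$, and form a grammar with one expression for each member. Given a satisfiable problem, choose a solution and a cube through it that contains at most $L$ members. The fixed letters of this cube are $m$ IO examples, and at most $L-1$ other expressions agree with them. ∎

### A.2 Random Labelling

Give each input an arrival time, uniform on $[0,1/q]$, and a label, uniform on $[q]$, all independently. At time $y$, an input carries each given label with probability $y$, and is still unlabelled with probability $1-qy$.

A word is *alive* if it agrees with all labels that have arrived. A cube is *complete* if every input of its support has arrived with the label that the cube prescribes. We use two facts repeatedly.

- A word that is alive lies in every complete cube.
- A cube is complete at time $y$ with probability $y^m$. Its completion time thus has density $my^{m-1}$ on $[0,1/q]$, and is independent of the inputs outside its support.

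For a subset $A$ of a cube $Q$, let $\sigma_y(A)$ be the probability that some member of $A$ agrees with the labels present at time $y$ on the $d$ inputs outside the support of $Q$.

Let $b$ be as in Definition 2. For $0<y\le1/q$ and real $z\ge0$, define

$$
\pi_z=1-qy+zy,\qquad s=\frac{\ln(\pi_{b+1}/\pi_b)}{\ln((b+1)/b)},\qquad \kappa=\frac{\pi_b}{b^s}=\frac{\pi_{b+1}}{(b+1)^s},\qquad r=\frac{(b+1)y}{\pi_{b+1}}.
$$

These quantities all depend on $y$. Note that $\pi_{b+1}\le2\pi_b$ and $P(y)=\prod_j\pi_{b_j}=\kappa^dL_0^s$.

**Lemma 1.** *We have $0<s\le r\le1$. For all $u\in[0,1]^q$,*

$$
1-qy+y\sum_cu_c\;\ge\;\kappa\Big(\sum_cu_c^{r/s}\Big)^s.
$$

*Proof.* As a function of $\ln z$, the quantity $\ln\pi_z$ has derivative $zy/\pi_z\in(0,1]$, which is nondecreasing. So this function is convex, and $s$ is the slope of its chord from $z=b$ to $z=b+1$. It follows that $0<s\le r\le1$, and that $\pi_z\ge\kappa z^s$ for $z\notin(b,b+1)$.

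Put $z=\sum_cu_c$ and $p=r/s\ge1$. If $z\notin(b,b+1)$, the claim follows from $\sum_cu_c^p\le z$.

Otherwise $z=b+x$ with $0<x<1$, and convexity gives $\sum_cu_c^p\le b+x^p$. It remains to show $\varphi(x)\ge x^p$, where

$$
\varphi(x)=(\pi_{b+x}/\kappa)^{1/s}-b=b\big((1+xy/\pi_b)^{1/s}-1\big).
$$

We have $\varphi(1)=1$ and $\varphi'(1)=p$. With $\zeta=(1+xy/\pi_b)^{-1}$,

$$
\frac{x\varphi'(x)}{\varphi(x)}=\frac1s\cdot\frac{1-\zeta}{1-\zeta^{1/s}}.
$$

The ratio $(1-\zeta^{1/s})/(1-\zeta)$ is a chord slope of a convex function, so it is nondecreasing in $\zeta$. Hence $x\varphi'(x)/\varphi(x)$ is nondecreasing in $x$, and is at most $p$ on $(0,1]$. Integrating $\varphi'/\varphi$ from $x$ to $1$ gives $\varphi(x)\ge x^p$. ∎

**Lemma 2 (Survival).** *Run the labelling on $d$ inputs, and let $S$ be the set of inputs labelled at time $y$. Let $A\subseteq[q]^d$ be nonempty. For each $f\in A$, let $w_f\colon2^{[d]}\to(0,1]$ be nonincreasing under inclusion. Put $G_f=\exp(\mathbb E\ln w_f(R))$, where $R$ contains each input independently with probability $r$. Then, with $\max\emptyset=0$,*

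$$
\mathbb E\max_{f\in A\text{ alive}}w_f(S)\;\ge\;\kappa^d\Big(\sum_{f\in A}G_f^{1/s}\Big)^s\;\ge\;\frac{P(y)}{L_0}\Big(\frac{L_0}{|A|}\Big)^{1-s}\sum_{f\in A}G_f.
$$

*Proof.* The second inequality follows from the power mean inequality and $P(y)=\kappa^dL_0^s$. We prove the first by induction on $d$, with $b$ and $y$ fixed. It is an equality if $d=0$ or if $A$ is empty.

For the inductive step, let $A_c=\{f\in A:f(d)=c\}$. Let $G_f^0$ and $G_f^1$ be the geometric means of $w_f(R')$ and $w_f(R'\cup\{d\})$, where $R'=R\cap[d-1]$. Then $G_f^1\le G_f^0$ and $G_f=(G_f^0)^{1-r}(G_f^1)^r$. Put

$$
\alpha_c=\Big(\sum_{f\in A_c}(G_f^0)^{1/s}\Big)^s,\qquad \beta_c=\Big(\sum_{f\in A_c}(G_f^1)^{1/s}\Big)^s,\qquad \alpha=\max_c\alpha_c.
$$

If input $d$ is unlabelled, restrict the maximum to a slice $A_c$ with $\alpha_c=\alpha$. If it has label $c$, the maximum is over $A_c$. By induction, and by Lemma 1 with $u_c=\beta_c/\alpha\le1$, the expectation is at least

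$$
\kappa^{d-1}\Big((1-qy)\alpha+y\sum_c\beta_c\Big)\;\ge\;\kappa^d\Big(\sum_c\alpha^{(1-r)/s}\beta_c^{r/s}\Big)^s.
$$

Finally, $\alpha\ge\alpha_c$, and Hölder's inequality gives $\alpha_c^{(1-r)/s}\beta_c^{r/s}\ge\sum_{f\in A_c}G_f^{1/s}$. ∎

Taking all weights equal to $1$, we obtain the following for any subset $A$ of a cube:

$$
|A|\le\lambda L_0\quad\Longrightarrow\quad\sigma_y(A)\ge\frac{P(y)\,|A|}{L_0\,\lambda^{1-s}}.\tag{1}
$$

Call a sequence of cubes $Q_i$ with subsets $A_i\subseteq Q_i$ *triangular* if $A_i\cap Q_j=\emptyset$ whenever $j<i$.

**Lemma 3.** *In a triangular sequence, at any time, at most one index $i$ has both $Q_i$ complete and a member of $A_i$ alive. Consequently, $y^m\sum_i\sigma_y(A_i)\le1$.*

*Proof.* If $j<i$ both had this property, an alive member of $A_i$ would lie in the complete cube $Q_j$. At time $y$, index $i$ has the property with probability $y^m\sigma_y(A_i)$. ∎

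### A.3 Enumeration Orders (§4)

*Proof of Theorem 3.* We cover the easy functions by cubes. At step $i$, take the last easy function $g$ that is not yet covered, and a cube $Q_i$ showing that $g$ is easy. Let $A_i$ be the set of previously uncovered easy functions in $Q_i$. Each of them precedes or equals $g$, so $|A_i|\le L<2L_0$.

This sequence is triangular. By Lemma 3 and (1), the number of easy functions is at most $2L_0/\Phi(y)$ for every $y\in(0,1/q]$, where $\Phi(y)=y^mP(y)$.

Let $y_*$ maximize $\Phi$ on $[0,1/q]$. For every $y$ in this interval, optimality gives

$$
\big(m/y_*+(\ln P)'(y_*)\big)(y-y_*)\le0.
$$

Since $\ln P$ is concave, it follows that $P(y)\le P(y_*)\,\mathrm e^{-m(y/y_*-1)}$. Therefore

$$
I(1/q)\le\Phi(y_*)\int_0^\infty mx^{m-1}\mathrm e^{-m(x-1)}dx=\Phi(y_*)\,\frac{m!\,\mathrm e^m}{m^m}\le\mathrm e\sqrt m\,\Phi(y_*).
$$

So there are at most $2\mathrm e\sqrt m\,K\le6\sqrt m\,K$ easy functions. The second bound follows from $K\le8F(L)$, which is Lemma 5 below. ∎

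### A.4 The Threshold (§§3.2–3.3)

We begin with the construction.

**Lemma 4.** *For $f\in C_=$, let $Q_f$ be the cube that fixes the marks of $f$. Then $Q_f\subseteq C_\ge$ and $|C_=\cap Q_f|=L_0$. Moreover, $q^n|C_=|/|C_\ge|\ge K/2$.*

*Proof.* Let $g\in Q_f$. We show by induction on the position that every mark of $f$ is a mark of $g$. If this holds before position $x$, then $g$ has read at most as many blanks as $f$. The profile is nondecreasing, so the threshold for $g$ at $x$ is at most that for $f$. If $x$ is a mark of $f$, then $g(x)=f(x)$ exceeds both thresholds.

Thus $g\in C_\ge$. Also, $g\in C_=$ exactly when $g$ has the same blank positions as $f$. This leaves $b_j$ choices for the $j$th blank, and $L_0$ choices in all.

Counting words by the numbers of marks between consecutive blanks gives $|C_=|=L_0h$, where

$$
h=\sum_{i_1+\dots+i_{d+1}=m}a_1^{i_1}\cdots a_{d+1}^{i_{d+1}}.
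$$

Let $\xi_1,\dots,\xi_{d+1}$ be independent, with $\Pr[\xi_j=i]=(1-a_jy)(a_jy)^i$ for $i\ge0$. Put $\xi=\sum_j\xi_j$ and $U(y)=\Pr[\xi\ge m]$, so that $U(0)=0$. At $y=1/q$, the variable $\xi$ is distributed as the number of marks before blank $d+1$ in an infinite uniformly random word. The first $m+d$ letters of that word contain at least $m$ marks exactly when this number is at least $m$. Hence $U(1/q)=|C_\ge|/q^n$.

For every integer $i$ we have $\frac{d}{dy}\Pr[\xi_j\ge i]=i\Pr[\xi_j=i]/(y\pi_{b_j})$. We differentiate the law of one variable at a time, conditioning on the others. Since $\Pr[\xi=m]=h\,y^mP(y)\,\pi_{b_d}$, this gives

$$
U'(y)=\sum_{j=1}^{d+1}\frac{\mathbb E[\xi_j\mathbf 1_{\xi=m}]}{y\,\pi_{b_j}}\le\frac{m\Pr[\xi=m]}{y\,\pi_b}\le2h\,my^{m-1}P(y).
$$

Integrating yields $|C_\ge|/q^n\le2h\,I(1/q)=2|C_=|/K$. ∎

**Lemma 5.** $F(L)\ge K/8$.

*Proof.* Identify $[q]$ with $\mathbb Z_q$. Put $p=|C_\ge|/q^n$ and $J=\lceil1/(2p)\rceil$, and choose $z_1,\dots,z_J\in\mathbb Z_q^n$ independently and uniformly. Keep a word if, for some $i$, it lies in $C_=+z_i$ and in no $C_\ge+z_j$ with $j\ne i$. This index $i$ is then unique. The expected number of kept words is

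$$
J\,|C_=|\,(1-p)^{J-1}\ge J\,|C_=|\,\big(1-(J-1)p\big)\ge\frac{|C_=|}{4p}\ge\frac K8.
$$

Suppose $f+z_i$ is kept with index $i$. The cube $Q_f+z_i$ lies in $C_\ge+z_i$, so every kept word in it has index $i$ and belongs to $C_=+z_i$. There are at most $L_0\le L$ such words. The kept class is therefore $L$-resolvable. ∎

For the upper bound we must control overlaps between cubes. Let $C$ be $\ell$-resolvable for a real $\ell>0$, and let $0<\theta<1$. The *greedy cover with parameter $\theta$* repeatedly picks a cube that contains at most $\ell$ members of $C$, more than $\theta\ell$ of which are still uncovered. It stops when no such cube exists.

Let $Q_1,\dots,Q_J$ be the chosen cubes, let $A_i$ be the set of members first covered by $Q_i$, and put $C'=\bigcup_iA_i$. This sequence is triangular. The stopping rule shows that $C\setminus C'$ is $\theta\ell$-resolvable. If $\mu(f)$ denotes the number of chosen cubes that contain $f$, then

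$$
\sum_{f\in C'}\mu(f)\le J\ell\le|C'|/\theta.\tag{2}
$$

**Lemma 6.** *Let $0<y_0\le1/q$ and $0<\delta\le1$, and suppose that $s\le1-\delta$ for all $y\in(0,y_0]$. Let $C$ be $\lambda L_0$-resolvable. Then*

$$
|C|\le\frac{5\lambda^\delta}{\delta}\cdot\frac{L_0}{I(y_0)}\quad\text{if }0<\lambda\le1,\qquad\qquad|C|\le\frac{10}{\delta}\cdot\frac{L_0}{I(y_0)}\quad\text{if }\lambda=2.
$$

*Proof.* Take the greedy cover with $\ell=\lambda L_0$ and $\theta=1/2$. Retain each cube independently with probability $1/2$. A word in $\mu\ge1$ chosen cubes lies in exactly one retained cube with probability $\mu2^{-\mu}\ge(6-\mu)/10$. By (2), the average of $\mu$ over $C'$ is at most $2$. We can therefore fix a choice in which at least $\frac25|C'|$ members of $C'$ lie in exactly one retained cube.

For a retained cube $Q_i$, let $B_i$ be the set of these members that lie in $Q_i$. Consider the event that $Q_i$ becomes complete by time $y_0$ and that a member of $B_i$ is alive at that moment. These events are pairwise disjoint. Indeed, if $Q_j$ becomes complete no later than $Q_i$, with $j\ne i$, then every word alive when $Q_i$ becomes complete lies in $Q_j$, and so is not in $B_i$. Hence, by (1),

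$$
1\ge\sum_i\int_0^{y_0}my^{m-1}\sigma_y(B_i)\,dy\ge\frac{2|C'|}{5}\cdot\frac{I(y_0)}{L_0\max(\lambda,\lambda^\delta)}.
$$

Thus $|C'|\le\frac52\max(\lambda,\lambda^\delta)\,L_0/I(y_0)$.

Now repeat the argument on $C\setminus C'$ with $\lambda/2$ in place of $\lambda$, and so on. The remainder is empty once $\lambda L_0<1$. Since $\sum_{i\ge0}2^{-i\delta}\le2/\delta$, summing gives the first bound. For $\lambda=2$, the first round adds $5L_0/I(y_0)$, and $5+5/\delta\le10/\delta$. ∎

*Proof of Theorem 1.* The lower bound is Lemma 5. In an $L$-resolvable class every function is easy under any order, so §A.3 gives $F(L)\le6\sqrt m\,K$. It remains to prove $F(L)\le55K/\Delta$ for $\Delta>0$.

Define

$$
\chi(y)=-\frac{yP'(y)}{P(y)}=\sum_{j=1}^d\frac{a_jy}{1-a_jy}.
$$

This function is convex and strictly increasing, and $\chi(1/q)=M$. Integrating the derivative of $y^mP(y)$ gives

$$
\int_0^{1/q}y^{m-1}P(y)\,\big(m-\chi(y)\big)\,dy=\frac{L_0}{q^n}.\tag{3}
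$$

*Case $m>M$.* Here $m-\chi(y)\ge\Delta m$, so (3) gives $\Delta\,I(1/q)\le L_0/q^n$. Therefore $F(L)\le q^n\le K/\Delta$.

*Case $m<M$.* Here $m=(1-\Delta)M$. Choose $y_0\in(0,1/q)$ at which $by/\pi_b=1-\Delta$. For $y\le y_0$,

$$
1-s\ge1-r=\frac{1-qy}{\pi_{b+1}}\ge\frac12\Big(1-\frac{by}{\pi_b}\Big)\ge\frac\Delta2.
$$

Lemma 6 with $\lambda=2$ now gives $F(L)\le20L_0/(\Delta\,I(y_0))$.

Since $b_jy/\pi_{b_j}\ge by/\pi_b$, we also have $\chi(y_0)\ge(1-\Delta)M=m$. Let $V$ be a random variable with density proportional to $y^{m-1}P(y)$ on $[0,1/q]$. By Jensen's inequality and (3), $\chi(\mathbb EV)\le\mathbb E\chi(V)\le m$. Hence $\mathbb EV\le y_0$. The density of $V$ is log-concave, so Grünbaum's inequality gives $I(y_0)\ge I(1/q)/\mathrm e$. We conclude that $F(L)\le20\mathrm eK/\Delta\le55K/\Delta$. ∎

### A.5 Exact Asymptotics (§3.4)

Lemma 6 loses a constant factor by discarding cubes. To avoid this loss, we keep every cube of the greedy cover and use the weights of Lemma 2 to pay for the overlaps.

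*Proof of Theorem 2.* Put $a=q-b$ and $H=\binom Nma^m$. The words with exactly $m$ letters larger than $b$ among the first $N$ positions form an $L$-resolvable class of size $LH$. We prove the matching upper bound. All error terms depend only on $q$, $\varepsilon$ and $N$.

*Step 1: The time interval.* The assumptions on $b$ and $t$ give $L_0=L$ and $P(y)=(1-ay)^{N-m}$. The beta integral then gives

$$
I(y)=\Pr[\mathrm{Bin}(N,ay)\ge m]\,/\,H.
$$

Set

$$
y_0=\frac1q\min\Big(1-\frac\varepsilon2,\ \frac m{\sqrt N}\Big),\qquad y_1=\frac1{qN^2}.
$$

For large $N$, whichever term attains the minimum, we have $Nay_0\ge\sqrt N/q$ and $m\le(1-\varepsilon/2)Nay_0$. Chebyshev's inequality gives $I(y_0)=(1-o(1))/H$. Markov's inequality gives $I(y_1)\le1/(NH)$. For $y\le y_0$ we also have

$$
1-s\ge1-r\ge1-qy\ge\frac\varepsilon2,\qquad\frac r{1-r}=\frac{(b+1)y}{1-qy}\le\frac{2m}{\varepsilon\sqrt N}.\tag{4}
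$$

*Step 2: The cover.* Let $C$ be $L$-resolvable. Take its greedy cover with $\ell=L$ and $\theta=N^{-1/4}$, and let $W_i$ be the support of $Q_i$. By Lemma 6 with $\lambda=\theta$ and $\delta=\varepsilon/2$, we have $|C\setminus C'|=o(LH)$. It remains to bound $|C'|$.

*Step 3: The weights.* Let $f\in A_i$ and $S\subseteq X\setminus W_i$. Call $x\in W_i$ *redundant* for $(f,S)$ if some chosen cube $Q_j$ through $f$, with $j\ne i$, satisfies $W_j\subseteq(W_i\setminus\{x\})\cup S$. Let $\rho_f(S)$ be the fraction of $W_i$ that is redundant. It is nondecreasing in $S$.

Consider one such cube $Q_j$, and put $\nu=|W_j\setminus W_i|=|W_i\setminus W_j|$. This cube makes at most $\nu$ inputs redundant, and only if $W_j\setminus W_i\subseteq S$. Let $R$ contain each input of $X\setminus W_i$ independently with probability $r$. Since $\nu r^\nu\le r/(1-r)$, (4) gives

$$
\mathbb E\rho_f(R)\le\frac{\mu(f)}m\cdot\frac r{1-r}\le\frac{2\mu(f)}{\varepsilon\sqrt N}.
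$$

Define $w_f(S)=N^{-2\rho_f(S)}$. These weights satisfy the hypotheses of Lemma 2, and

$$
G_f=N^{-2\,\mathbb E\rho_f(R)}\ge1-\frac{4\mu(f)\ln N}{\varepsilon\sqrt N}.
$$

By (2), uniformly for $y\le y_0$,

$$
\sum_{f\in C'}G_f\ge\Big(1-\frac{4\ln N}{\varepsilon N^{1/4}}\Big)|C'|=(1-o(1))\,|C'|.\tag{5}
$$

*Step 4: Disjoint events.* Let $\tau_i$ be the completion time of $Q_i$, or $\infty$ if it never becomes complete. Let $E_i$ be the event that $\tau_i\in[y_1,y_0]$, that no chosen cube becomes complete strictly before $\tau_i$, and that a member of $A_i$ is alive at time $\tau_i$. If $E_i$ and $E_j$ both occur, then $\tau_i=\tau_j$, and Lemma 3 forces $i=j$. So $\sum_i\Pr[E_i]\le1$.

Condition on $\tau_i=y\in[y_1,y_0]$. The last input $x$ of $W_i$ to arrive is uniform on $W_i$, and is independent of the labelling outside $W_i$. Fix the state of that labelling at time $y$, let $S$ be its set of labelled inputs, and suppose that $f\in A_i$ is alive.

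If a chosen cube $Q_j$ became complete before time $y$, then it contains $f$ and satisfies $W_j\subseteq(W_i\setminus\{x\})\cup S$. In that case $x$ is redundant for $(f,S)$. Therefore

$$
\Pr[E_i\mid\tau_i=y]\ge\mathbb E\max_{f\in A_i\text{ alive}}\big(1-\rho_f(S)\big).
$$

By convexity, $w_f(S)\le1-\rho_f(S)+N^{-2}$. Lemma 2 and $|A_i|\le L$ now give

$$
\frac{P(y)}L\sum_{f\in A_i}G_f\le\Pr[E_i\mid\tau_i=y]+N^{-2}\sigma_y(A_i).
$$

Sum this over $i$, multiply by $my^{m-1}$, and integrate over $[y_1,y_0]$. Using (5) on the left and Lemma 3 on the right, we obtain

$$
(1-o(1))\,\frac{|C'|}L\,\big(I(y_0)-I(y_1)\big)\le1+N^{-2}\int_{y_1}^{y_0}\frac my\,dy\le1+\frac{2\ln N}N.
$$

By Step 1, $|C'|\le(1+o(1))LH$. ∎

*Proof of Corollary 1.* Decreasing $\eta$ only strengthens the claim, so we may assume that $(1+\eta)q\alpha<1$. Apply Theorem 2 with $b=q-1$, $N=\lceil(1+\eta)qm\rceil$, $t=n-N$ and $\varepsilon=\eta/(1+\eta)$. For large $n$,

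$$
L=(q-1)^{N-m}q^{n-N}=q^n\,\Gamma^{-m}(1-1/q)^{N-qm}\ge q^n\,\Gamma^{-m}\mathrm e^{-\eta n}.
$$

Moreover, $F(L)=(1+o(1))\,q^n\Pr[\mathrm{Bin}(N,1/q)=m]$. By the Chernoff bound, this is at most $q^n\mathrm e^{-cn}$ for some $c>0$ independent of $n$. Hence $F(L)=o(k)$, and Proposition 1 gives the first claim.

For the converse, take the words in which the letter $q$ occurs exactly $m$ times among the first $qm$ positions. Revealing these occurrences leaves $(q-1)^{(q-1)m}q^{n-qm}=q^n\Gamma^{-m}$ words. The class has $q^n\Pr[\mathrm{Bin}(qm,1/q)=m]$ members. Since $m$ is the mode of this binomial distribution and $qm\le n$, this is at least $q^n/(n+1)$. ∎
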